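# On the cost of unknown correlation parameters in regression with autoregressive errors

Claude

*Autonomous unpublished manuscript*

**Abstract** In a correct linear model with $p$ regressors, generalized least squares has weighted risk $p$ if the error correlation is known. The unavoidable additional risk at the least favourable design is studied for stationary Gaussian AR($q$) errors with unknown coefficients. The order $q$ is fixed and known, the sample size $n$ is large, $p/n$ stays below a constant less than $1/2$, and the characteristic roots have modulus at most $1-1/n$. For $q=1$ the minimax additional risk has exact order $p^{3/8}$, and its dependence on the distance from the unit root is also found. For $q\ge2$ it has order $p^{1-1/(4q-4)}$, up to a factor $\log^2 n$. For $q\ge 2$ and large $p$, there are designs on which every fit lying in the correct model has maximum risk at least of order $p^{3/2}$. A fit in an enlarged model nevertheless attains $(1+o(1))p$ if $p$ grows faster than a suitable power of $\log n$.

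**Keywords** Autoregressive errors · Generalized least squares · Minimax risk · Model selection · Weighted prediction risk

## 1 Introduction

Let the observations follow the model

$$y=f+\epsilon,\qquad f\in S,\qquad \epsilon\sim N\big(0,\sigma^2V^{-1}(\alpha)\big),$$

where $S$ is the column space of an $n\times p$ design matrix of rank $p$ and $\alpha$ is a vector of correlation parameters. Write $\|x\|_V^2=x^\top Vx$. Wei (2009) assessed a fit $\hat f$ by the weighted prediction risk $E\|y^\star-\hat f\|^2_{V(\alpha)}/\psi[V(\alpha)]$, where $y^\star$ is a new copy of $y$ and $\psi$ is a normalizing function. This equals $\sigma^2[n+\mathrm{WR}(\hat f)]/\psi[V(\alpha)]$, where

$$\mathrm{WR}(\hat f)=\sigma^{-2}E\|\hat f-f\|^2_{V(\alpha)} \tag{1}$$

will be called the weighted risk.

For a linear fit $Hy$, Wei's criteria divide the weighted residual sum of squares by a penalty based on $\mathrm{Tr}(H)$. They satisfy an extension of the weak GCV theorem of Craven and Wahba (1979). The proof takes the matrix $V(\alpha)$ in the criterion to be the true one, but Sect. 5 of that paper suggests estimating ARIMA parameters by the same criteria. For generalized least squares (GLS) with the true $\alpha$, both $\mathrm{Tr}(H)$ and the risk (1) equal $p$. The question here is how much must be added to $p$ when $\alpha$ is unknown, whatever criterion or estimator is used.

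The closest earlier work concerns GLS with an estimate of $\alpha$ plugged in. Kackar and Harville (1984) isolated and approximated its additional error. Rothenberg (1984) and Toyooka (1986) gave second-order expansions for a fixed number of regressors, and Toyooka and Kariya (1986) gave finite-sample upper bounds on its risk matrix. More recently, Nobari and Gibberd (2024) bounded the error of an $\ell_1$-penalized version. Preinerstorfer and Pötscher (2016) showed that tests based on feasible GLS can break down near unit roots.

These results treat particular procedures. The bounds below concern all estimators, and they are uniform in the design and in $\alpha$. To my knowledge, the resulting fractional powers of $p$ are new.

The results are stated in Sect. 2. Examples and applications follow in Sects. 3 and 4, and Sect. 5 describes what remains open. The proofs are in Sect. 6.

## 2 Excess weighted risk

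### 2.1 Minimax excess weighted risk

Suppose the errors form a stationary Gaussian AR($q$) series with coefficients $\alpha$ and innovation variance $\sigma^2$. Let $\mathcal A_q(\delta)$ be the set of $\alpha$ for which all zeros of $z^q-\alpha_1z^{q-1}-\dots-\alpha_q$ have modulus at most $1-\delta$. Define

$$\mathcal E_q(n,p,\delta)=\sup_{\dim S=p}\ \inf_{\hat f}\ \sup_{f\in S,\ \sigma>0,\ \alpha\in\mathcal A_q(\delta)}\big[\mathrm{WR}(\hat f)-p\big].$$

The infimum is over all measurable maps $\hat f:\mathbb R^n\to\mathbb R^n$, which may depend on $S$, $q$ and $\delta$.

Fix $q\ge1$ and $0<\eta<1/2$. Except in Sect. 3.2, it is assumed throughout that

$$1\le p\le(1/2-\eta)n,\qquad n\ge n_0(q,\eta). \tag{2}$$

The positive constants $c$ and $C$ depend only on $q$ and $\eta$ and may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$.

### 2.2 Properties of the excess weighted risk

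**Theorem 1** *Let $\beta_1=3/8$ and $\beta_q=1-1/(4q-4)$ for $q\ge2$. Under (2),*

$$c\,p^{\beta_q}\le\mathcal E_q(n,p,1/n)\le C\,p^{\beta_q}\log^2n .$$

The exponents are $3/8,\ 3/4,\ 7/8,\ 11/12,\dots$. For $q=1$ the logarithm can be removed, and the dependence on $\delta$ can be found.

**Theorem 2** *Let $1/n\le\delta\le1/2$ and $x=p/(n\delta)$. Under (2),*

$$\mathcal E_1(n,p,\delta)\asymp\min\{x+x^{3/2},\ p^{3/8}\}.$$

Thus the familiar second-order size $p/n$ is correct for fixed $\delta$. The order changes when $n\delta$ falls below $p$, and again when it falls below $p^{3/4}$.

The estimators used for the upper bounds may add regressors to the correct model. For $q\ge2$, leaving the model is necessary.

**Theorem 3** *Let $q\ge2$, assume (2), and let $p$ exceed a constant. There is a subspace $S$ of dimension $p$ such that every estimator with values in $S$ satisfies*

$$\sup_{f\in S,\ \sigma>0,\ \alpha\in\mathcal A_q(1/n)}\mathrm{WR}(\hat f)\ge c\,p^{3/2}.$$

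**Corollary 1** *Assume (2) and $p/(\log n)^{8(q-1)}\to\infty$. There are estimators with $\mathrm{WR}(\hat f)/p\le1+o(1)$, uniformly in $S$, $f\in S$, $\sigma$ and $\alpha\in\mathcal A_q(1/n)$. If $q\ge2$, there are designs on which the supremum of this ratio tends to infinity for all estimators with values in $S$.*

## 3 Examples

### 3.1 Least favourable designs

The following informal calculation explains the exponents. Take two AR(1) models whose values of $1-\alpha$ are different multiples of $D/n$. Their spectra differ by a constant factor at about $D$ frequencies, and by a relative amount $D^2/j^2$ at the $j$th frequency beyond these. If the regressors absorb the first $p$ frequencies, the remaining information is about $D^4/p^3$. Hence the models cannot be separated when $D=p^{3/4}$.

Now tilt $D$ of the regressors, so that $D$ residual variances differ between the models by $D^{-1/2}$. The models still cannot be separated, but each tilted regressor costs $D^{-1/2}$. The total cost is $D^{1/2}=p^{3/8}$.

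For $q\ge2$, two spectra can cross while their relative difference decays like $(D/j)^{2q-2}$. A regressor can then combine frequencies from both sides of the crossing and leave no trace in the residuals. Each of $D$ such regressors costs a constant, and $D^{4q-4}=p^{4q-5}$ gives $D=p^{\beta_q}$.

Pairing eigenvectors from opposite ends of a spectrum is the device by which Bloomfield and Watson (1975) and Knott (1975) found the worst designs for ordinary least squares. Here the design must also conceal $\alpha$.

### 3.2 Half as many regressors as observations

Condition (2) cannot be extended to $p=n/2$. Let $n$ be even, let $S$ be spanned by the odd coordinate axes, and take AR(1) errors with $\alpha=\pm1/2$ and $\sigma=1$. The even coordinates have the same law for both signs. At each odd $i\ge3$, the two GLS fits differ by $\frac45(y_{i-1}+y_{i+1})$. Since $V(\pm1/2)\ge I/4$, Lemma 3 below gives $\mathcal E_1(n,n/2,1/2)\ge cn$. In contrast, $\mathcal E_1(n,p,1/2)$ is bounded under (2), by Theorem 2.

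## 4 Applications

### 4.1 Weighted linear regression

Suppose a subset of the columns and a value of $\alpha$ are chosen from the data, and GLS is then applied. The fit lies in $S$. Theorem 3 therefore covers every criterion in Wei's class, with any penalty and any $\psi$. It also covers maximum likelihood and restricted maximum likelihood.

### 4.2 Generalized ridge regression

A fit $X[X^\top V(\hat\alpha)X+\sum_j\hat\lambda_jP_j]^{-1}X^\top V(\hat\alpha)y$ also lies in the column space of $X$. On the designs of Theorem 3, no choice of penalty matrices or tuning rule brings its maximum risk below $cp^{3/2}$.

## 5 Concluding discussion

At the worst design, a single unknown correlation parameter can cost as much as $p^{3/8}$ further regressors, although it does not enter the trace of the GLS hat matrix.

Several questions remain. For $q\ge2$ the bounds of Theorem 1 differ by $\log^2n$, so they identify the exponent only when $p$ outgrows every power of $\log n$. No upper bound matching Theorem 3 is claimed. The upper bounds assume Gaussian errors and a given model that contains $f$, so they do not cover selection among misspecified models. Finally, the lower bounds use specially constructed designs, and the cost for a particular design can be much smaller.

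## 6 Appendix: Proofs

### 6.1 Appendix A: Preliminary results

For positive definite $V$, let $H_V$ be the $V$-orthogonal projection onto $S$. Let $Q_V(y)=\min_{x\in S}\|y-x\|_V^2$, a positive definite form on $\mathbb R^n/S$, which has dimension $m=n-p$. Write $\mathbb P_V$ for the law $N(0,V^{-1})$.

For two such matrices, $\kappa_j(U,V)$ are the eigenvalues of $V^{-1}U$ and $\gamma_i(U,V)$ are those of $Q_U$ relative to $Q_V$, both in decreasing order. Choose coordinates in which $V=I$ and $S$ is spanned by the first $p$ axes. Partition $G=U^{-1}$ accordingly, and let $z$ be the last $m$ coordinates of $y$. Then

$$Q_V=\|z\|^2,\qquad Q_U=z^\top G_{22}^{-1}z,\qquad H_Vy-H_Uy=(G_{12}G_{22}^{-1}z,\ 0). \tag{3}$$

Cauchy interlacing gives

$$\kappa_{i+p}\le\gamma_i\le\kappa_i. \tag{4}$$

If $B=(L_1,L_2)^\top(L_1,L_2)$ is positive semidefinite, then $\|B_{12}\|_F^2=\mathrm{Tr}(L_1L_1^\top L_2L_2^\top)$, where $\|\cdot\|_F$ is the Frobenius norm. By Cauchy–Schwarz,

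$$\|B_{12}\|_F^2\le\|B\|_F\|B_{22}\|_F. \tag{5}$$

Put $d_0(U,V)^2=\sum_i\log^2\gamma_i$ and $d(U,V)=\min_{b>0}d_0(bU,V)$. Thus $d_0$ is the Riemannian distance between $Q_U$ and $Q_V$, and $d$ is that distance after both forms are scaled to determinant one. Both satisfy the triangle inequality. The Riemannian distance between matrices $A$ and $B$ is at least $\|\log A-\log B\|_F$ (Bhatia 2007, Chap. 6).

The estimators constructed below satisfy $\hat f(by+x)=b\hat f(y)+x$ for $b>0$ and $x\in S$. Their risk can therefore be computed under $\mathbb P_V$ with the norm $\|\cdot\|_V$, for any positive multiple $V$ of $V(\alpha)$. Since $\hat f-H_Vy$ is independent of $H_Vy$, one has, as in Kackar and Harville (1984),

$$\mathrm{WR}(\hat f)=p+E\|\hat f-H_Vy\|_V^2. \tag{6}$$

For $b>0$, call $V=bV(\alpha)$ an *AR matrix*, with *symbol* $P_V(\omega)=b|1-\sum_k\alpha_ke^{ik\omega}|^2$ on $[-\pi,\pi]$. Factorizing the Gaussian density gives

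$$x^\top V(\alpha)x=(\text{a quadratic form in }x_1,\dots,x_q)+\sum_{i>q}\Big(x_i-\sum_k\alpha_kx_{i-k}\Big)^2. \tag{7}$$

**Lemma 1** *For AR matrices $U,V$ and $a>0$, the number of $\kappa_j(U,V)>a$ differs by at most $3q$ from $n/(2\pi)$ times the measure of $\{P_U/P_V>a\}$. The same holds with both inequalities reversed.*

*Proof* Consider the circulant with eigenvalues $(P_U-aP_V)(2\pi j/n)$. By (7), its form agrees with that of $U-aV$ on vectors whose first $q$ and last $q$ entries vanish. Hence their numbers of positive eigenvalues differ by at most $2q$. The set $\{P_U>aP_V\}$ consists of at most $q$ arcs, and counting Fourier frequencies in an arc produces an error of at most one. ∎

**Lemma 2** *Suppose $\det Q_U=\det Q_V$. On events determined by the direction of $y$ in $\mathbb R^n/S$, the density of $\mathbb P_U$ with respect to $\mathbb P_V$ is $(Q_V/Q_U)^{m/2}$. Moreover, for $\nu\ge0$,*

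$$\mathbb P_V\{Q_U\le e^{\nu/m}Q_V\}\le2e^{\nu/2-d(U,V)/4}.$$

*Proof* The density follows by integrating out the radius. Since $\prod\gamma_i=1$, the probability is at most

$$E\exp\frac{Q_V-e^{-\nu/m}Q_U}{4}=\prod_i\Big(\frac{1+e^{-\nu/m}\gamma_i}2\Big)^{-1/2}\le e^{\nu/2}\prod_i\cosh\big(\tfrac12\log\gamma_i\big)^{-1/2}.$$

The function $\log\cosh\sqrt x$ is concave and vanishes at zero, so it is subadditive. Therefore $\prod_i\cosh(\frac12\log\gamma_i)\ge\cosh(d/2)$. ∎

**Lemma 3** *Suppose $\sum_i[\gamma_i(V_0,V_1)-1]^2\le1/144$. Let $\mathcal F$ be $\mathbb R^n$ or $S$, and put*

$$Z=\min_{a\in\mathcal F}\big\{\|a-H_{V_0}y\|_{V_0}^2+\|a-H_{V_1}y\|_{V_1}^2\big\}.$$

*If $E_k$ refers to $y\sim N(f,V_k^{-1})$, then every $\hat f$ with values in $\mathcal F$ satisfies*

$$\max_{k=0,1}\sup_{f\in S}E_k\|\hat f-f\|_{V_k}^2\ge p+E_0Z/96.$$

*Proof* Suppose the left side is finite, and call it $p+\Delta$. Write $y=(y_1,z)$, with $S$ spanned by the first $p$ axes. Then $H_{V_k}y=(y_1-B_kz,0)$ for a matrix $B_k$. Under hypothesis $k$, the vector $y_1-B_kz$ is $N(f,\Omega_k)$ and independent of $z$, where $\Omega_k^{-1}=(V_k)_{11}$.

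Give $f$ the prior $N(0,TI-\Omega_k)$ and let $T\to\infty$. The posterior covariance tends to $\Omega_k$, and the posterior mean differs from $H_{V_k}y$ by $O(T^{-1/2})$ in $L^2$. Thus $\|\hat f-H_{V_k}y\|_{V_k}^2$ has mean at most $\Delta+o(1)$ under the $k$th marginal law.

Under that law, $y_1$ given $z$ is $N(B_kz,TI)$. The Kullback–Leibler divergence between the two marginals is therefore $\frac12\sum(\gamma_i-1-\log\gamma_i)+o(1)$. By Pinsker's inequality, their total variation distance is at most $1/24+o(1)$.

Since $Z$ is a nonnegative quadratic form in $z$, $E_0Z^2\le3(E_0Z)^2$. The Paley–Zygmund inequality shows that $Z\ge E_0Z/2$ with probability at least $1/12$ under hypothesis $0$. Integrating $Z$ against the minimum of the two marginals gives $2\Delta\ge(E_0Z/2)(1/12-1/24)$. ∎

*Paired designs.* Choose coordinates in which $V_0=I$ and $V_1^{-1}=\mathrm{diag}(\kappa_j)$, where $\kappa_j=\kappa_j(V_0,V_1)$. Take disjoint pairs $(i,j)$ with $\kappa_i>\kappa_j$. For each pair choose $\gamma=a^2\kappa_i+b^2\kappa_j$ with $a^2+b^2=1$, and put the vector $be_i-ae_j$ in $S$. Complete $S$ to dimension $p$ with unpaired axes.

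The residual coordinates are the variables $ay_i+by_j$ and the unpaired coordinates outside $S$. They are independent under both hypotheses. Hence the eigenvalues in Lemma 3 are the chosen values $\gamma$, together with the $\kappa_j$ of the unpaired axes outside $S$.

Within a pair, the two GLS coefficients differ by $ab(\kappa_i-\kappa_j)(ay_i+by_j)/\gamma$. Carrying out the minimization, the contribution of the pair to $E_0Z$ is at least

$$\frac{(\kappa_i-\gamma)(\gamma-\kappa_j)}{\gamma^2(1+\kappa_i)}\quad\text{if }\mathcal F=\mathbb R^n,\qquad\frac{(\kappa_i-\gamma)(\gamma-\kappa_j)}{\gamma^2(1+\kappa_i\kappa_j/\gamma)}\quad\text{if }\mathcal F=S. \tag{8}$$

### 6.2 Appendix B: Proof of Theorem 1

The case $q=1$ follows from Theorem 2, which is proved independently in Appendix C. Let $q\ge2$.

**Lower bound.** Since $\mathcal E_q\ge\mathcal E_1$, Theorem 2 also covers bounded $p$. Assume that $p$ is large. Put $\phi=p^{\beta_q}/n$, $\xi=4\sin^2(\omega/2)$ and $s=\xi/\phi^2$. For a small constant $c_0$, let

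$$P_1=(1+s)^q,\qquad P_0=(1+s)^q+c_0(1-s).$$

All zeros $s_j$ of either polynomial have real part at most $-1/2$. Define $z_j$ by $2-z_j-1/z_j=\phi^2s_j$ and $|z_j|<1$. The identity

$$\xi-(2-z-1/z)=(1-ze^{i\omega})(1-ze^{-i\omega})/z \tag{9}$$

shows that $P_0$ and $P_1$ are the symbols of AR matrices $V_0$ and $V_1$ with characteristic roots $z_j$. Also $|z_j|+1/|z_j|\ge2+\phi^2/2$, so $|z_j|\le1-\phi/2\le1-1/n$.

The ratio $P_0/P_1$ is always below $2$. It exceeds $1+cc_0$ for $|\omega|\le\phi/2$ and is below $1-cc_0$ for $2\phi\le|\omega|\le3\phi$. By Lemma 1, there are $l$ disjoint pairs, with $cp^{\beta_q}\le l\le p/3$, such that $1+cc_0\le\kappa_i\le2$ and $\kappa_j\le1-cc_0$. Take $\gamma=1$ for each pair.

Further, $|P_0/P_1-1|\le Cc_0(\phi/|\omega|)^{2q-2}$. With $j'=\min(j,n+1-j)$, Lemma 1 gives

$$|\kappa_j-1|\le Cc_0(n\phi/j')^{2q-2}\qquad(j'>p/3).$$

Complete $S$ so that it contains every unpaired axis with $j'\le p/3$. Then

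$$\sum_i(\gamma_i-1)^2\le Cc_0^2(n\phi)^{4q-4}/p^{4q-5}=Cc_0^2.$$

For small $c_0$, Lemma 3 and (8) give the lower bound.

**Upper bound.** Define

$$N(U,V)^2=\sum_j\min\{1,(\log\kappa_j(U,V))_+\}^2 .$$

Since $\kappa_{2j-1}(U,V)\le\kappa_j(U,U')\kappa_j(U',V)$,

$$N(U,V)\le\sqrt2\,[N(U,U')+N(U',V)]. \tag{10}$$

The exponent $\beta_q$ comes from the following lemma.

**Lemma 4** *If $U,V$ are AR matrices with $d_0(U,V)\le r$, where $r\ge1$, then*

$$[N(U,V)+r]\,[N(V,U)+r]\le Cr^2p^{\beta_q}.$$

*Proof* By (4), both values of $N^2$ are at most $p+r^2$. So it may be assumed that $\eta p\ge6qr^2$. Put $\varepsilon=r/\sqrt{\eta p}$, $\mu=p/(10n)$ and

$$g=\frac{P_U-P_V}{P_U+P_V}=\tanh\Big(\frac12\log\frac{P_U}{P_V}\Big).$$

By (4), at most $(2+\eta)p$ of the $|\log\kappa_j|$ exceed $\varepsilon$. By Lemma 1, the set $\{|g|>\varepsilon\}$ occupies a fraction at most $\min(3p/n,1-\eta)$ of the circle. Integrating Lemma 1 over the level and using (4) also gives

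$$N(U,V)^2\le C+Cn\!\int\! g_+^2,\quad N(V,U)^2\le C+Cn\!\int\! g_-^2,\quad n\!\int\!\min(g^2,\varepsilon^2)\le Cr^2. \tag{11}$$

By the Fejér–Riesz theorem, $g=D/\prod_{j=1}^q|e^{i\omega}-z_j|^2$. Here $D$ is a polynomial of degree at most $q$ in $\cos\omega$, and the points $z_j$ lie in the open unit disc and are closed under conjugation.

The Turán–Nazarov inequality (Nazarov 1994) states that, for a trigonometric polynomial $D$ of degree at most $q$ and a measurable subset $A$ of an interval $I$,

$$\sup_I|D|\le(C|I|/|A|)^{2q}\sup_A|D|.$$

Every $\omega$ lies in an arc of length at most $C\mu$ on a fraction at least $\eta$ of which $|g|\le\varepsilon$. Hence

$$|D(\omega)|\le C\varepsilon\prod_j(|e^{i\omega}-z_j|+\mu)^2. \tag{12}$$

Let $\rho(\omega)=\min_j|e^{i\omega}-z_j|$. Then $|g|\le C\varepsilon(1+\mu/\rho)^{2q}$. By (11), the region $\rho\ge\mu$ contributes at most $Cr^2$ to $n\int g^2$. Both $g$ and $\rho$ are even, so put $\Omega=\{\omega\in[0,\pi]:\rho<\mu\}$ and $I_\pm=\int_\Omega g_\pm^2$. Since $\int\min(1,b^2/\rho^2)\le Cb$ for all $b>0$,

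$$nI_\pm\le Cn\mu\varepsilon^{1/(2q)}\le Crp^{1-1/(4q)}. \tag{13}$$

It suffices to prove

$$I_+I_-\le C\phi^2,\qquad\text{where }\phi=\mu\varepsilon^{1/(2q-2)}. \tag{14}$$

Indeed, (11), (13) and (14) bound the product in the lemma by $C(n\phi+r^{3/2}p^{1/2}+r^2)$, and $n\phi\le Crp^{\beta_q}$.

Suppose first that for every $\omega$ some $z_j$ is at distance at least $\mu$ from $e^{i\omega}$. Then (12) gives $|g|\le C(\phi/\rho)^{2q-2}$ on $\Omega$, so $I_\pm\le C\phi$.

Otherwise all the $z_j$ are within $\mu$ of a point of the circle, and also of its conjugate. They are then all within $3\mu$ of $1$ or all within $3\mu$ of $-1$. Replacing $\omega$ by $\pi-\omega$ if necessary, assume the former. Then $\Omega\subset[0,5\mu]$, and $|D|\le C\varepsilon\mu^{2q}$ on this interval.

If $D$ has no zero there, then $I_+I_-=0$. If it has, let $\omega_0$ be the least zero. Markov's polynomial inequality in the variable $\cos\omega$ gives

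$$|D(\omega)|\le C\phi^{2q-2}\max(\omega,\omega_0)^2\qquad(0\le\omega\le5\mu).$$

Let $\zeta=\max_j|1-z_j|$, attained at a point $z_1$ with $\mathrm{Im}\,z_1\le0$. On the same interval, $|e^{i\omega}-z_1|\ge\max(\sin\omega,\zeta-\omega)\ge c\max(\omega,\zeta)$. Therefore

$$|g(\omega)|\le C\Big(\frac\phi\rho\Big)^{2q-2}\Big(\frac{\max(\omega,\omega_0)}{\max(\omega,\zeta)}\Big)^2.$$

If $\omega_0\le4\zeta$, then again $I_\pm\le C\phi$. If $\omega_0>4\zeta$, then $\rho\ge\omega/4$ on $[\omega_0,5\mu]$, and the integral of $g^2$ over that interval is at most $C\min(\phi,\phi^2/\omega_0)$. On $[0,\omega_0]$ the function $g$ has one sign, so this interval adds at most $\omega_0$ to just one of $I_\pm$. This proves (14). ∎

*Reduction to a finite family.* By (7), the AR matrices lie in a linear space of dimension $k\le2(q+1)^2$. The range of the symbol gives $n^{-2q}I\le V(\alpha)\le4^qI$ on $\mathcal A_q(1/n)$. Hence there is a set $\mathcal N$ of at most $n^C$ of these matrices such that each $V(\alpha)$ lies between $(1-1/n)V$ and $(1+1/n)V$ for some $V\in\mathcal N$.

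For this $V$, the density of $\mathbb P_{V(\alpha)}$ is at most three times that of $\mathbb P_{(1-1/n)V}$. Also, (3) gives $E\|H_Vy-H_{V(\alpha)}y\|^2_{V(\alpha)}\le C/n$. By (6), it suffices to bound $E\|\hat f-H_Vy\|_V^2$ under $\mathbb P_V$ for $V\in\mathcal N$. Rescale the members of $\mathcal N$ so that $\det Q_V=1$.

*The estimator.* Let $\nu=C_1\log n$, with $C_1$ a large constant, and put

$$\mathcal C=\Big\{U\in\mathcal N:\ Q_U(y)\le e^{\nu/m}\min_{U'\in\mathcal N}Q_{U'}(y)\Big\}.$$

Breaking ties in a fixed order, proceed as follows.

1. Choose $M\in\mathcal C$ to minimize $\max_{U\in\mathcal C}N(U,M)$.
2. Choose $U_1,\dots,U_l\in\mathcal C$, $l\le k$, forming a basis of maximal volume for the span of $\mathcal C$. This is Auerbach's construction. By Cramer's rule, every $U\in\mathcal C$ has coefficients in $[-1,1]$, so $U\le\sum_iU_i$.
3. Let $S'$ be spanned by $S$ and the eigenvectors of the matrices $M^{-1}U_i$ with eigenvalues above $e$.
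4. Put $\hat f=H'_My$, where primes refer to $S'$.

*The selected matrices.* Let $r=8\nu$, and let $R=Cr^2p^{\beta_q}$ be the bound of Lemma 4. By Lemma 2 and Markov's inequality, outside an event of probability $4|\mathcal N|e^{-\nu/2}$, the set $\mathcal C$ contains $V$ and lies within distance $4\nu$ of it. Suppose this holds.

Draw an arrow from $U'$ to $U$ when $N(U,U')\le\sqrt R$. By Lemma 4, any two members of $\mathcal C$ are joined by an arrow. Every finite tournament has a vertex from which all others are reached in at most two steps (Landau 1953). By (10), it follows that $N(U,M)\le3\sqrt R$ for all $U\in\mathcal C$. The selected tuple $(M,U_1,\dots,U_l)$ therefore satisfies

$$d_0(V,M)\le r,\quad N(V,M)\le3\sqrt R,\quad V\le\sum_iU_i,\quad\dim S'\le p+9kR. \tag{15}$$

*The loss for a fixed tuple.* Fix a tuple satisfying (15), and put $T=\|H'_My-H'_Vy\|_V^2$. The vector $y-H'_My$ is $M$-orthogonal to $S'$, so

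$$T\le\|y-H'_My\|_V^2\le ek\,Q'_M(y).$$

Use the coordinates (3) for $S'$, with $G=M^{-1}$, and put $Y=G_{12}G_{22}^{-1/2}$. Under $\mathbb P_M$, $T$ is the squared norm of $Y$ applied to a standard normal vector. The last display gives $\|Y\|^2\le ek$ in operator norm. The next aim is $\|Y\|_F^2\le CR$.

Write $N_+=N(V,M)$ and $N_-=N(M,V)$. Split $G-I=A+L-B$ according to whether the eigenvalue of $G$ lies in $(1,e]$, $(e,\infty)$ or $(0,1]$. Then

$$\|A\|_F\le2N_+,\qquad\mathrm{rank}\,L\le N_+^2,\qquad0\le B\le I,\qquad\|B\|_F\le N_-.$$

By interlacing and $S\subset S'$, the squared logarithms of the eigenvalues of $G_{22}$ sum to at most $r^2$.

Within the second block, let $\Pi$ project onto the vectors that are annihilated by $L$ and are orthogonal to the eigenvectors of $G_{22}$ with eigenvalues outside $[1/e,e]$. Its corank is at most $N_+^2+r^2$. Since $B_{22}\Pi=(I-G_{22})\Pi+A_{22}\Pi$, it follows that $\|B_{22}\|_F\le3(N_++r)$. By (5),

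$$\|G_{12}\Pi\|_F^2\le2\|A\|_F^2+2\|B_{12}\|_F^2\le8N_+^2+6N_-(N_++r)\le CR.$$

Now $G_{12}\Pi=YG_{22}^{1/2}\Pi$, and the nonzero singular values of $G_{22}^{1/2}\Pi$ are at least $e^{-1/2}$. Hence

$$\|Y\|_F^2\le e\|G_{12}\Pi\|_F^2+ek(N_+^2+r^2)\le CR.$$

*Conclusion.* The exponential Markov inequality for Gaussian quadratic forms now gives

$$\mathbb P_M\{T>C(R+\nu)Q_M/m\}\le e^{-\nu}+\Pr(\chi_m^2<m/2)\le2e^{-\nu}.$$

This event depends only on the direction of $y$ in $\mathbb R^n/S$. If $M\in\mathcal C$, then $Q_M\le e^{\nu/m}Q_V$. By the density in Lemma 2, the intersection of the event with $\{M\in\mathcal C\}$ has $\mathbb P_V$-probability at most $2e^{-\nu/2}$.

Under $\mathbb P_V$, the variable $\|H'_Vy-H_Vy\|_V^2$ is chi-squared with at most $9kR$ degrees of freedom, and $Q_V$ is $\chi^2_m$. There are at most $n^C$ tuples. A union bound therefore gives $\|\hat f-H_Vy\|_V^2\le C(R+\nu)$ outside an event of probability $n^Ce^{-\nu/2}$.

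For every $y$, $\|\hat f-H_Vy\|_V^2\le n^CQ_V$, because all condition numbers are at most $n^C$. The exponents here do not depend on $C_1$. By Cauchy–Schwarz, the exceptional event contributes at most one to the expectation when $C_1$ is large. As $R+\nu\le Cp^{\beta_q}\log^2n$, the proof is complete. ∎

### 6.3 Appendix C: Proof of Theorem 2

Put $t=(1-\alpha)/(1+\alpha)$ and $K_t=V(\alpha)/(1+\alpha)^2$. Then

$$x^\top K_tx=\frac14\sum_i(x_{i+1}-x_i)^2+\frac{t^2}4\sum_i(x_{i+1}+x_i)^2+\frac t2(x_1^2+x_n^2),$$

and the symbol is $\sin^2(\omega/2)+t^2\cos^2(\omega/2)$. In the notation of Appendix A, $K_t$ will be abbreviated to $t$. Changing the signs of alternate coordinates turns $K_t$ into $t^2K_{1/t}$. Call this operation *reflection*.

The range of $t$ is $[t_0,1/t_0]$, where $t_0=\delta/(2-\delta)\ge1/(2n)$. Define

$$t_*=\frac{p^{3/4}}n,\quad t_1=\max(t_0,t_*),\quad R=\frac p{nt_1}+\Big(\frac p{nt_1}\Big)^{3/2},\quad J(v)=\frac{(nv)^2}{(p+nv)^{3/2}}.$$

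The assertion is equivalent to $\mathcal E_1\asymp R$. Note that $t_1\le1/3$, and that $J(v)\ge c\sqrt{v/t_*}$ for $v\ge t_*$.

For $u<v$, put $h=1-u^2/v^2$ and $F(\tau)=\log[(\tau^2+v^2)/(\tau^2+u^2)]$. Let $\tau_j=\tan(\pi j/2n)$, with $\tau_j=0$ for $j\le0$ and $\tau_j=\infty$ for $j\ge n$. Lemma 1 and the inequalities $K_u\le K_v\le(v/u)^2K_u$ give

$$F(\tau_{j+4})\le\log\kappa_j(v,u)\le F(\tau_{j-4}). \tag{16}$$

**Lower bound.** Take $u=t_1$ and $D=nu\ge1$. Choose $v$ so that $h=c_0/J(u)\le1/2$, with $c_0$ a small constant. Let $V_0=K_v$ and $V_1=K_u$. Then $1\le\kappa_j\le2$, and (16) gives $\kappa_j-1\le ChD^2/(j+D)^2$. Thus $\sum_{j>p}(\kappa_j-1)^2\le Cc_0^2$.

For $i\le l=\min(p,\lfloor D\rfloor)$, pair $i$ with $j=n+1-i$. Here $\tau_{i+4}\le\min(Cu,2/3)$ and $\tau_{j-4}\ge1$, so $\kappa_i-\kappa_j\ge ch$. Take

$$\gamma=\kappa_j+\theta(\kappa_i-\kappa_j),\qquad\theta=\tfrac12\min\{1,(D/p)^{3/2}\},$$

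and complete $S$ with the axes $l+1,\dots,p$. Since $l\theta^2\le CJ(u)^2$, the sum in Lemma 3 is at most $Cc_0^2$. For small $c_0$, that lemma and (8) give $\mathcal E_1\ge cl\theta h^2\ge cR$.

**Upper bound.** The estimator uses restricted maximum likelihood (Patterson and Thompson 1971) on a net, in the manner of Le Cam (1973). The estimate is then moved away from the unit root.

*Step 1: enlarging the model.* This step is taken only if $t_0<t_*$, in which case $R\asymp p^{3/8}$. Consider the points $2^{-j}t_*\ge t_0/2$, $j\ge0$. There are at most $C\log(2p)$ of them.

Suppose that for two of these points, $u<v$, the number of $\gamma_i(v,u)>48$ lies between $1$ and $p^{1/4}$. Then add the corresponding eigenvectors to $S$. Afterwards $Q_v\le48Q_u$, and this inequality survives any further enlargement. Repeat, for the reflected pairs as well, until no pair qualifies.

Each pair is used at most once, so at most $Cp^{1/4}\log^2(2p)\le Cp^{3/8}$ dimensions are added. By (6), their cost is at most $CR$. From now on $S$ denotes the resulting space. Its dimension $p'$ is at most $\min\{Cp,(1/2-3\eta/4)n\}$, and $m=n-p'$.

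Rounding $u$ down and $v$ up to the dyadic points increases each $\gamma_i(v,u)$ by a factor at most $16$. Therefore

$$\gamma_1(v,u)\le48\quad\text{or}\quad d_0(u,v)\ge p^{1/8}\qquad(t_0\le u<v\le t_*). \tag{17}$$

*Step 2: distances.* The following bounds hold for $u<v$:

$$d(u,v)\ge c\,d_0(u,v)\ge c\,hJ(v)\ \ \text{ if }v\le1,\qquad d(u,v)\ge c\,h\sqrt n\ \ \text{ if }u\le1\le v. \tag{18}$$

To prove them, put $k=\lfloor\eta n/4\rfloor$ and $a=\tan(\pi/4-\pi\eta/8)<1$. By (4) and (16), the first $k$ of the $\log\gamma_i(v,u)$ are at least $F(a)$, and the last $k$ are at most $F(1)$. Since $d^2$ is the sum of their squared deviations from their mean $\bar\ell$,

$$d\ge c\sqrt n\,[F(a)-F(1)]=c\sqrt n\int_{u^2}^{v^2}\frac{(1-a^2)\,dx}{(a^2+x)(1+x)}.$$

If $u\le1\le v$, the integral is at least $ch$. If $v\le1$, it is at least $cF(1)$. In the latter case $0\le\bar\ell\le F(1)+d/\sqrt k$, so $d_0^2=d^2+m\bar\ell^2\le Cd^2$.

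For $v\le1$ and $i\le\min(k,\lceil p+nv\rceil)$, (4) and (16) also give $\log\gamma_i\ge ch(nv)^2/(p+nv)^2$. Summing the squares completes the proof of (18).

If $v>2\max(u,t_*)$, then $h\ge3/4$ and $J(v)\ge c\sqrt{v/t_*}$. Hence (18) implies

$$v\le C[1+d(u,v)]^2\max(u,t_*)\qquad(u<v\le1). \tag{19}$$

Finally, for $u<v<w$,

$$d_0(u,w)^2\ge d_0(u,v)^2+d_0(v,w)^2. \tag{20}$$

Indeed, in coordinates where $Q_v=I$, one has $\log Q_u\le0\le\log Q_w$ and $d_0(u,w)\ge\|\log Q_w-\log Q_u\|_F$.

*Step 3: the loss from a wrong parameter.* Let $t$ be the true value and $\ell(s)=\|H_sy-H_ty\|^2_{K_t}$. Put $u=\min(s,t)$ and $v=\max(s,t)$. Let $\Lambda=\gamma_1(s,t)$ if $s>t$, and $\Lambda=(t/s)^2$ if $s<t$. In both cases $\Lambda\le(v/u)^2$. Then, for $s,t\ge t_0$,

$$E\ell(s)\le C\Lambda^2\min\{ph^2,\ h\sqrt{nv}\,d_0(u,v)\}. \tag{21}$$

To see this, use (3) with $U=K_s$ and $V=K_t$. Put $B=I-G$ if $s>t$, and $B=(G-I)/\Lambda$ if $s<t$. In both cases $B\ge0$ and $E\ell(s)\le\Lambda^2\|B_{12}\|_F^2$.

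The eigenvalues of $B$ and $B_{22}$ are at most $1-1/\kappa_j(v,u)$ and $1-1/\gamma_i(v,u)$, respectively. Hence $\|B\|\le h$ and $\|B_{22}\|_F\le d_0(u,v)$. By (16) and $nv\ge1/2$, also $\|B\|_F^2\le Ch^2nv$. Now (21) follows from (5) and $\mathrm{rank}\,B_{12}\le p'$.

*Step 4: the estimator.* Let $\mathcal G$ be a maximal subset of $[t_0,1/t_0]$ with mutual $d$-distances at least $1/2$. By (18), (20) and reflection, a $d$-ball of radius $r\ge1$ contains at most $Cr^2$ points of $\mathcal G$.

Let $\hat g$ minimize $Q_g(y)/(\det Q_g)^{1/m}$ over $\mathcal G$. For $t_*\le g\le1/t_*$, put $s(g)=g$. For $g<t_*$, let $s(g)$ be the solution in $[g,t_*]$ of

$$1+d_0(g,s)=(t_*/s)^{1/8}.$$

It exists by continuity and is unique by (20). Define $s(g)$ for $g>1/t_*$ by reflection. The estimator is $\hat f=H_{s(\hat g)}y$.

Choose $g_0\in\mathcal G$ with $d(g_0,t)\le1/2$. Scale $Q_t$ and $Q_{g_0}$ to determinant one, and let $\gamma_i$ be their relative eigenvalues. The likelihood ratio of the residual laws has second moment $\prod_i\gamma_i(2\gamma_i-1)^{-1/2}\le C$ under $g_0$. Lemma 2 and Cauchy–Schwarz then give $\mathbb P_t(\hat g=g)\le Ce^{-d(g,t)/8}$. Since $E\ell(s)^2\le3[E\ell(s)]^2$,

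$$E\ell(s(\hat g))\le C\sum_{g\in\mathcal G}e^{-d(g,t)/16}\,E\ell(s(g)).$$

It therefore suffices to prove, for each $g\in\mathcal G$,

$$E\ell(s(g))\le Cr^CR,\qquad r=1+d(g,t). \tag{22}$$

*Step 5: proof of (22).* By reflection, assume $t\le1$. Write $s=s(g)$.

Suppose $g>1$. By (18), $1-t^2/g^2\le Cr/\sqrt n$. If $1-t^2/g^2\le1/2$, then $s=g$, and (21) gives $E\ell(s)\le Cr^2p/n$. Otherwise $n\le Cr^2$, and (21) gives $E\ell(s)\le n^Cp\le Cr^Cp/n$. Since $p/n\le R$, (22) holds.

Now let $g\le1$, and put $w=\max\{1,(t_*/s)^{1/8}\}$. Then $d_0(g,s)=w-1$ and $d_0(g,t)\le Cr$. The case $s=t$ is trivial. In the other two cases, $\Lambda\le Cr^C$, as follows.

(a) If $s<t$, then $g\le s<t$, and (20) gives $w\le Cr$ and $d_0(s,t)\le Cr$. By (19), $t\le Cr^2w^8s$. Thus $\Lambda\le Cr^{20}$.

(b) If $s>t$, then $d_0(s,t)\le Crw$. Put $s'=\min\{s,\max(t,t_*)\}$. If $s'<s$, then $s=g$, and (19) gives $s\le Cr^2s'$. Hence $\Lambda\le Cr^4\gamma_1(s',t)$. If $\gamma_1(s',t)>48$, then $t<s'\le t_*$, and (17) gives $p^{1/8}\le Crw\le Crp^{3/32}$. In that event $\gamma_1(s',t)\le(t_*/t_0)^2\le4p^{3/2}\le Cr^{48}$.

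It remains to bound the minimum in (21). If $v\le t_*$, then $R\asymp p^{3/8}$, and $\sqrt{nv}\,d_0(s,t)\le Crp^{3/8}$. In case (b), this uses $\sqrt s\,w\le\sqrt{t_*}$.

If $v>t_*$, then $d_0(s,t)\le Cr$ in both cases, so $h\le Cr/J(v)$ by (18). The minimum is then at most $Cr^2(p/nv)^{3/2}$ when $nv\le p$, and at most $Cr^2p/(nv)$ otherwise. Both are at most $Cr^2R$, because $v\ge t_1$. This proves (22) and the theorem. ∎

### 6.4 Appendix D: Proofs of Theorem 3 and Corollary 1

For Theorem 3 it is enough to take $q=2$. Put $\phi=c_0p^{3/4}/n$, with $c_0$ a small constant, and let $p$ be so large that $n\phi\ge100$. For $k=0,1$, let

$$z_k=(1-1/n)e^{i(k+1)\phi},\qquad\zeta_k=2-z_k-1/z_k,\qquad P_k=|4\sin^2(\omega/2)-\zeta_k|^2.$$

By (9), $P_k=|z_k|^{-2}|e^{i\omega}-z_k|^2|e^{i\omega}-\bar z_k|^2$. This is the symbol of an AR matrix $V_k$ with characteristic roots $z_k$ and $\bar z_k$.

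Within $30/n$ of $\omega=2\phi$, one has $P_1\le C\phi^2/n^2$ and $P_0\ge c\phi^4$. Near $\omega=\phi$ the roles are reversed. Lemma 1 gives

$$\min(\kappa_1,1/\kappa_n)\ge c(n\phi)^2.$$

Since $|\zeta_k|\le C\phi^2$, also $|P_0/P_1-1|\le C\phi^2/\omega^2$ for $|\omega|\ge C\phi$. Hence $|\kappa_j-1|\le C(n\phi/j')^2$ whenever $j'=\min(j,n+1-j)>p/3$.

Use the single pair $(1,n)$ with $\gamma=1$, and complete $S$ so that it contains all other axes with $j'\le p/3$. The sum in Lemma 3 is at most $C(n\phi)^4/p^3=Cc_0^4$, so the lemma applies for small $c_0$. For $\mathcal F=S$ and large $p$, (8) gives

$$E_0Z\ge\frac{(\kappa_1-1)(1-\kappa_n)}{1+\kappa_1\kappa_n}\ge c\min(\kappa_1,1/\kappa_n)\ge cp^{3/2}.$$

This proves Theorem 3.

The first statement of Corollary 1 follows from Theorem 2 for $q=1$. For $q\ge2$ it follows from Theorem 1, since $p^{\beta_q-1}\log^2n\to0$. The second statement follows from Theorem 3. ∎
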